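\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x_{\star}}

\title{Convergence directions of the randomized Gauss--Seidel method\\ and its extension from a single matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Gauss--Seidel method and its extension solve least squares problems by sampling columns and rows. Zhang and Li found the exact expected error of both methods along every singular vector of the coefficient matrix. We obtain their formulas from one observation: the expected iteration matrix of the extended method is a Landweber step times a shear, and the two factors commute. Its $k$th power can therefore be written down at once, and its two block rows give the formulas for the two methods. The proof uses no conditional expectations, solves no inhomogeneous recurrence, and needs no assumption on rank or consistency. We also prove the accompanying second moment results and work out a small example.
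\end{abstract}

\section{Introduction}

Fitting a linear model to data leads to the least squares problem
\begin{equation}\label{ls}
\min_{x\in\R^n}\|b-Ax\|_2^2,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
When $A$ is too large to factorize, it is natural to use iterations that read one column or one row at a time.

Leventhal and Lewis \cite{LL} established linear convergence for such a column method, the randomized Gauss--Seidel (RGS) method. Its row counterpart is the randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV}. For a general problem \eqref{ls}, neither method need reach the solution of least norm. This was remedied by the randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} and the randomized extended Gauss--Seidel (REGS) method of Ma, Needell and Ramdas \cite{MNR}. Du \cite{Du} recast a REGS iteration as an RGS step followed by an RK step.

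A bound on the norm of the error does not tell which components disappear first. For the RK method, this question was studied by Jiao, Jin and Lu \cite{JJL} and by Steinerberger \cite{St}. Zhang and Li then treated the REK method \cite{ZL0} and the RGS and REGS methods \cite{ZL}. The main result of the latter paper is an exact law for the expected error of the two methods along each singular vector \cite[Theorems 2, 6 and 8]{ZL}.

Shorter routes to this law than the one in \cite{ZL} are available. Gower and Richt\'arik \cite{GR} showed that the expected iterates of a class of methods containing RGS obey a linear recursion, and Richt\'arik and Tak\'a\v{c} \cite[Theorem 4.3]{RT} diagonalized such recursions. Du and Sun \cite[Theorem 2]{DS} give a version that covers RGS for every matrix. For the extended method, the shortest argument we know is the computation of Du, Si and Sun \cite[proof of Theorem 2]{DSS}. It is written for a block REK method and applies to REGS after a change of variable. The expected error of a block REGS method is also treated in \cite[Appendix A]{DS}; we have not examined the proof given there.

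The proofs in \cite{DSS,ZL0,ZL} first solve for the mean of the column iteration. They then insert it as a forcing term in the row iteration and unroll the resulting recurrence. Here we replace these stages by one factorization, equation \eqref{factor} below, which proves the law for both methods together. The contribution is this proof, since the formulas themselves are known. For RGS taken alone, our argument reduces to that of \cite{GR,DS}, and we do not improve on it.

Section \ref{sec2} fixes the notation and computes two expectations. Sections \ref{sec3} and \ref{sec4} deal with the RGS and REGS methods, and Section \ref{sec5} contains the example. For the main result, it is enough to read Section \ref{sec2}, the two algorithms with their error equations, and the proof of Theorem \ref{main}.

\section{Notations and preliminaries}\label{sec2}

The matrix $A\ne0$ and the vector $b$ are arbitrary. We write $A^{(i)}$ for row $i$ of $A$, $A_{(j)}$ for column $j$, $e_{(j)}$ for the $j$th coordinate vector, and $[n]=\{1,\dots,n\}$. The least norm solution $\xs=A^\dagger b$ of \eqref{ls} satisfies $A^Tb=A^TA\xs$. For a vector $y\neq0$ put $\widehat y=y/\|y\|_2$, and put $\widehat 0=0$.

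Let $u_1,\dots,u_m$ and $v_1,\dots,v_n$ be the left and right singular vectors of $A$. The singular values are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\sigma_\ell=0$ for $\ell>r$. Define
\[
H=\frac{A^TA}{\|A\|_F^2},\qquad M=I-H,\qquad q_\ell=1-\frac{\sigma_\ell^2}{\|A\|_F^2}.
\]
Thus $M$ is the error matrix of a Landweber step. Both $w=v_\ell$ and $w=A^Tu_\ell$ satisfy $A^TAw=\sigma_\ell^2w$. As $M$ is symmetric, every $y\in\R^n$ satisfies
\begin{equation}\label{test}
\langle M^ky,w\rangle=q_\ell^k\langle y,w\rangle
\qquad\text{for } w=v_\ell\ (\ell\in[n])\text{ and } w=A^Tu_\ell\ (\ell\in[m]),
\end{equation}
where $0^0=1$.

The algorithms use mutually independent indices $j_1,i_1,j_2,i_2,\dots$ with
\[
\mathbb{P}(j_k=j)=\frac{\|A_{(j)}\|_2^2}{\|A\|_F^2},\qquad
\mathbb{P}(i_k=i)=\frac{\|A^{(i)}\|_2^2}{\|A\|_F^2}.
\]
To these indices we attach the $n\times n$ matrices
\[
C_k=\frac{e_{(j_k)}A_{(j_k)}^TA}{\|A_{(j_k)}\|_2^2},\qquad
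R_k=\frac{(A^{(i_k)})^TA^{(i_k)}}{\|A^{(i_k)}\|_2^2}.
\]
The probabilities cancel the denominators, and $\sum_je_{(j)}A_{(j)}^TA=A^TA=\sum_i(A^{(i)})^TA^{(i)}$. Zero rows and columns are never drawn and add nothing to these sums. Hence
\begin{equation}\label{mean}
\E[C_k]=\E[R_k]=H.
\end{equation}

All random quantities below take finitely many values. We use independence through two rules, both immediate on writing out entries. The mean of a product of independent matrices is the product of their means. If a matrix $X$ is independent of a vector $y$, then $\E[y^TXy]=\E[y^T\E[X]y]$.

\section{Convergence directions of the RGS method}\label{sec3}

\begin{alg}[RGS \cite{LL}]\label{alg1}
Choose $x_0\in\R^n$. For $k=1,2,\dots$, draw $j_k$ and set
\[
x_k=x_{k-1}-\frac{A_{(j_k)}^T(Ax_{k-1}-b)}{\|A_{(j_k)}\|_2^2}\,e_{(j_k)}.
\]
\end{alg}

Since $A^Tb=A^TA\xs$, the error $\xi_k=x_k-\xs$ obeys
\begin{equation}\label{xi}
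\xi_k=(I-C_k)\xi_{k-1}.
\end{equation}

\begin{thm}[{\cite[Theorem 2]{ZL}}]\label{rgs}
For every $x_0\in\R^n$, $k\ge0$ and $\ell\in[m]$, Algorithm \ref{alg1} satisfies
\begin{equation}\label{law1}
\E[\langle Ax_k-A\xs,u_\ell\rangle]=q_\ell^k\langle Ax_0-A\xs,u_\ell\rangle .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{xi}, independence and \eqref{mean}, we have $\E[\xi_k]=\E[(I-C_k)\cdots(I-C_1)]\xi_0=M^k\xi_0$. Apply \eqref{test} with $w=A^Tu_\ell$.
\end{proof}

\begin{rmk}
This is the argument of \cite{GR,DS}. It will reappear as the first block row of \eqref{power}, so Section \ref{sec4} does not need it as an input.
\end{rmk}

The next theorem describes the change in length and direction during one step. It is included for completeness and plays no part in the main proof.

\begin{thm}[{\cite[Theorems 3 and 4]{ZL}}]\label{rgs2}
Let $y_k=Ax_k-A\xs$ in Algorithm \ref{alg1}. For $k\ge1$,
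\begin{equation}\label{length}
\E[\|y_k\|_2^2]=\E\Big[\Big(1-\frac{\|A^T\widehat y_{k-1}\|_2^2}{\|A\|_F^2}\Big)\|y_{k-1}\|_2^2\Big].
\end{equation}
If $y_{k-1}\ne0$ almost surely, so that its direction is defined, then
\begin{equation}\label{angle}
\E[\langle\widehat y_{k-1},\widehat y_k\rangle^2]=1-\frac{\E[\|A^T\widehat y_{k-1}\|_2^2]}{\|A\|_F^2}.
\end{equation}
\end{thm}

\begin{proof}
Multiplying \eqref{xi} by $A$ gives $y_k=Q_ky_{k-1}$, where $Q_k=I-A_{(j_k)}A_{(j_k)}^T/\|A_{(j_k)}\|_2^2$ is an orthogonal projector. Therefore
\[
\|y_k\|_2^2=\langle y_{k-1},y_k\rangle=y_{k-1}^TQ_ky_{k-1},
\qquad\text{and so}\qquad
\langle\widehat y_{k-1},\widehat y_k\rangle^2=\widehat y_{k-1}^{\,T}Q_k\widehat y_{k-1}.
\]
Both sides of the last identity vanish if $y_k=0$. Now take expectations, using that $Q_k$ is independent of $y_{k-1}$ and has mean $I-AA^T/\|A\|_F^2$.
\end{proof}

\begin{rmk}
This projection argument is the one in \cite{MNR,St,ZL}. Since $y_{k-1}$ lies in the column space of $A$, we have $\|A^Ty_{k-1}\|_2\ge\sigma_r\|y_{k-1}\|_2$. Iterating \eqref{length} thus gives the bound of \cite{LL,MNR},
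\begin{equation}\label{bound}
\E[\|Ax_k-A\xs\|_2^2]\le q_r^k\|Ax_0-A\xs\|_2^2 .
\end{equation}
\end{rmk}

\section{Convergence directions of the REGS method}\label{sec4}

As in \cite{ZL}, we use Du's form of the method. The usual requirement that $z_0$ lie in the row space of $A$ is not needed for the results below.

\begin{alg}[REGS \cite{MNR,Du}]\label{alg2}
Choose $x_0,z_0\in\R^n$. For $k=1,2,\dots$, compute $x_k$ as in Algorithm \ref{alg1}, draw $i_k$, and set
\[
z_k=z_{k-1}-\frac{A^{(i_k)}(z_{k-1}-x_k)}{\|A^{(i_k)}\|_2^2}\,(A^{(i_k)})^T .
\]
\end{alg}

The update reads $z_k=z_{k-1}-R_k(z_{k-1}-x_k)$, so the error $\zeta_k=z_k-\xs$ obeys
\begin{equation}\label{zeta}
\zeta_k=(I-R_k)\zeta_{k-1}+R_k\xi_k .
\end{equation}
We can now prove the whole law at once.

\begin{thm}[{\cite[Theorems 2, 6 and 8]{ZL}}]\label{main}
For all $x_0,z_0\in\R^n$ and $k\ge0$, Algorithm \ref{alg2} satisfies \eqref{law1} and
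\begin{align}
\E[\langle z_k-\xs,v_\ell\rangle]
&=q_\ell^k\langle z_0-\xs,v_\ell\rangle
+\frac{kq_\ell^k}{\|A\|_F^2}\langle A^T(Ax_0-A\xs),v_\ell\rangle,\label{law2}\\
\E[\langle Az_k-A\xs,u_\ell\rangle]
&=q_\ell^k\langle Az_0-A\xs,u_\ell\rangle
+\frac{kq_\ell^k}{\|A\|_F^2}\langle AA^T(Ax_0-A\xs),u_\ell\rangle,\label{law3}
\end{align}
with $\ell\in[n]$ in \eqref{law2} and $\ell\in[m]$ in \eqref{law1} and \eqref{law3}.
\end{thm}

\begin{proof}
By \eqref{xi} and \eqref{zeta}, iteration $k$ multiplies the stacked error by the first matrix below. Since $C_k$ and $R_k$ are independent, \eqref{mean} gives
\begin{equation}\label{factor}
\E\begin{bmatrix}I-C_k&0\\R_k(I-C_k)&I-R_k\end{bmatrix}
=\begin{bmatrix}M&0\\HM&M\end{bmatrix}
=\begin{bmatrix}I&0\\H&I\end{bmatrix}\begin{bmatrix}M&0\\0&M\end{bmatrix}.
\end{equation}
Different iterations use independent matrices, so the mean of their product is the $k$th power of \eqref{factor}. The two factors commute because $M=I-H$, and shears multiply by adding their lower left blocks. Hence
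\begin{equation}\label{power}
\E\begin{bmatrix}\xi_k\\\zeta_k\end{bmatrix}
=\begin{bmatrix}M^k&0\\0&M^k\end{bmatrix}
\begin{bmatrix}I&0\\kH&I\end{bmatrix}
\begin{bmatrix}\xi_0\\\zeta_0\end{bmatrix}
=\begin{bmatrix}M^k\xi_0\\M^k(\zeta_0+kH\xi_0)\end{bmatrix}.
\end{equation}
By \eqref{test}, pairing the two rows with $A^Tu_\ell$ gives \eqref{law1} and \eqref{law3}, and pairing the second with $v_\ell$ gives \eqref{law2}.
\end{proof}

\begin{rmk}
In \cite[Theorem 8]{ZL}, the first inner product on the right of \eqref{law3} is printed with $v_\ell$. The case $k=0$ shows that $u_\ell$ is meant.
\end{rmk}

\begin{rmk}
Substituting $s_k=b-Ax_k$ turns Algorithm \ref{alg2} into the REK iteration of \cite{DSS} with blocks of size one and unit step size. Even in this case, the proof there has four stages:
\begin{enumerate}
\item solve a separate recursion in $\R^m$ for $\E[s_k]$;
\item average the row step by two nested conditional expectations;
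\item carry the forcing term to $\R^n$ by the identity $A^T(I-AA^T/\|A\|_F^2)^k=M^kA^T$;
\item unroll a recurrence whose forcing term depends on $k$.
\end{enumerate}
The proof in \cite{ZL} follows the same plan in singular vector coordinates, and unrolls a second recurrence for \eqref{law3}. These stages become unnecessary when both errors are kept in $\R^n$, where the column and row steps have the same mean. The factorization also explains the form of the answer: $q_\ell^k$ comes from the common Landweber step, and the factor $k$ comes from the shear.

The error equations \eqref{xi} and \eqref{zeta} appear in \cite{Du}. The two variables of the REK method are stacked in \cite{JMM} for a different purpose, namely to relate it to sketch-and-project methods.
\end{rmk}

It remains to prove the second moment bound. We follow the orthogonal splitting used in \cite{Du,ZL}.

\begin{thm}[{\cite[Theorem 7]{ZL}}]\label{regs2}
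For all $x_0,z_0\in\R^n$ and $k\ge1$, the error $\zeta_k=z_k-\xs$ of Algorithm \ref{alg2} satisfies
\[
\E[\|\zeta_k\|_2^2]\le
\E\Big[\Big(1-\frac{\|A\widehat\zeta_{k-1}\|_2^2}{\|A\|_F^2}\Big)\|\zeta_{k-1}\|_2^2\Big]
+\frac{q_r^k}{\|A\|_F^2}\|Ax_0-A\xs\|_2^2 .
\]
\end{thm}

\begin{proof}
As $R_k$ is an orthogonal projector, \eqref{zeta} gives $\|\zeta_k\|_2^2=\zeta_{k-1}^T(I-R_k)\zeta_{k-1}+\xi_k^TR_k\xi_k$. The matrix $R_k$ is independent of $(\zeta_{k-1},\xi_k)$ and has mean $H$, so
\[
\E[\|\zeta_k\|_2^2]=\E\Big[\|\zeta_{k-1}\|_2^2-\frac{\|A\zeta_{k-1}\|_2^2}{\|A\|_F^2}\Big]+\frac{\E[\|A\xi_k\|_2^2]}{\|A\|_F^2}.
\]
Bound the last term by \eqref{bound}.
\end{proof}

\section{A numerical example}\label{sec5}

The following example is small enough to compute exactly. Take
\[
A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad b=0,\qquad x_0=\begin{bmatrix}5\\10\end{bmatrix},\qquad z_0=0 .
\]
Then $\xs=0$, $u_1=v_1=(1,1)^T/\sqrt2$, $u_2=v_2=(1,-1)^T/\sqrt2$, $q_1=0.1$ and $q_2=0.9$. Formula \eqref{power} gives
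\[
\E[x_k]=\frac{15}{2}(0.1)^k\begin{bmatrix}1\\1\end{bmatrix}-\frac52(0.9)^k\begin{bmatrix}1\\-1\end{bmatrix},\qquad
\E[z_k]=\frac{27k}{4}(0.1)^k\begin{bmatrix}1\\1\end{bmatrix}-\frac k4(0.9)^k\begin{bmatrix}1\\-1\end{bmatrix}.
\]
In each mean, the component along $v_1$ is the larger one at first, and the component along $v_2$ soon takes over.

We check the first step directly. The iterate $x_1$ equals $(-8,10)^T$ or $(5,-4)^T$ with equal probability, so its mean is $(-1.5,3)^T$. The four equally likely values of $z_1$ are
\[
-\tfrac65(2,1)^T,\qquad \tfrac{12}5(1,2)^T,\qquad \tfrac65(2,1)^T,\qquad -\tfrac35(1,2)^T,
\]
with mean $(0.45,0.9)^T$. Both means agree with the formulas.

The example also shows that the law concerns means and does not force individual runs to align with the last singular vector. For $k\ge1$, the vector $y_k=Ax_k$ is the orthogonal projection of $y_{k-1}$ onto the line spanned by $(-1,2)^T$ or the line spanned by $(2,-1)^T$. It never vanishes, because $y_1\neq0$ and these lines are not perpendicular. Hence $\langle\widehat y_k,u_2\rangle^2=9/10$ for all $k\ge1$ on every run, although the direction of $\E[y_k]$ tends to $-u_2$.

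\end{document}
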